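\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\prbhard}{\textsc{select-hard}}
\newcommand{\prbsoft}{\textsc{select-soft}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Shared but not Found: A Sharp Degree Threshold for\\ Selecting Shared Blocks, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared stochastic block models describe several unaligned graphs by giving some blocks the same parameters in all of them. The published method maximizes the likelihood over parameters and vertex assignments, and picks the number of shared blocks by BIC. Does it find the right blocks when the graphs are sparse? We study a fixed number of undirected graphs with $\Theta(N)$ vertices, known and fixed numbers of blocks, positive and identifiable parameters, and degrees of order $d\le\log^2N$.

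For almost all parameters and $d\to\infty$, we show that each shared block has a sharp threshold at $d=(\log N-\log\log N)/(2I)$, where $I$ is a Chernoff--Hellinger divergence. The exact optimum reports the block above the threshold and misses it below. We then remove the threshold. Summing the likelihood over assignments, or correcting the edge counts in polynomial time, finds the number of shared blocks whenever $d\to\infty$. Both also work at every constant $d$ if the blocks have distinct expected degrees. When $d\to\infty$, our algorithm estimates the parameters as well as an oracle that knows the assignment, and so does the maximum likelihood estimator if the model has no symmetry. This weakens the classical condition $d/\log N\to\infty$ to $d\to\infty$, which is best possible.
\end{abstract}

\section{Introduction}

Suppose that we fit block models to two networks, and one block has nearly the same density in both. Have we found common structure, or do the networks really differ there? \citet{kumpulainen} turn this into a model selection problem. Their Shared Stochastic Block Model (SSBM) gives each graph its own Stochastic Block Model (SBM), but requires the parameters of $s$ blocks to agree. They maximize the likelihood over the parameters and the assignments of vertices to blocks, and choose $s$ with the Bayesian information criterion (BIC). On dense synthetic graphs with a few hundred vertices, this recovers the true $s$.

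Large networks are sparse, however, and in a sparse graph some vertices are bound to end up in the wrong block. These vertices shift the fitted densities. The shift depends on the rest of the graph, so a shared block is shifted differently in different graphs. The likelihood takes this as evidence against sharing.

Our first result determines when this happens. Let the graphs have $\Theta(N)$ vertices and degrees of order $d\to\infty$. For almost all parameters, misplaced vertices raise the cost of sharing a block by an amount of order $Ne^{-2Id}$. Here $I$ measures how well the block is separated from its closest competitor. Consequently, BIC has a sharp threshold at
\[
d=\frac{\log N-\log\log N}{2I}\;.
\]
To leading order, this is half of the degree needed to recover the block exactly. The method thus tolerates polynomially many misplaced vertices. On the other hand, if $d=o(\log N)$, it reports no shared blocks at all, even though it places almost every vertex correctly. This concerns the exact optimum, so a better optimizer does not help.

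Our second result is an algorithm that has no such threshold. It labels each vertex three times from disjoint sets of edges, learns its own error rates from the disagreements, and corrects the edge counts accordingly. It finds the shared blocks whenever $d\to\infty$, and at every constant $d$ if the blocks have distinct expected degrees. When $d\to\infty$, however slowly, its estimates agree to first order with those computed from the true assignment. We show that no estimator does so at constant $d$.

Our third result uses this algorithm to analyze the likelihood that sums over all assignments. Under the same conditions, it too selects the right number of shared blocks. For $d\to\infty$ and models without symmetry, we obtain the asymptotic normality and efficiency of the maximum likelihood estimator. \citet{bccz} proved this for $d/\log N\to\infty$, where all vertices can be placed correctly. To our knowledge, the extension to $d\to\infty$ is new even for a single graph.

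Throughout, the graphs are undirected, the numbers of graphs and blocks are fixed and known, and $d\le\log^2N$. We state the model next.

\section{Preliminaries}

Let $G$ be a simple undirected graph with $N$ vertices and adjacency matrix $A$. A partition vector $\bb$ puts vertex $u$ in block $b_u\in[B]$. We write $C_{ij}$ for the number of edges, and $T_{ij}$ for the number of vertex pairs, between blocks $i$ and $j$. For a symmetric matrix $\Theta$ of probabilities,
\[
\log P(G\mid\Theta,\bb)=\sum_{i\le j}C_{ij}\log\theta_{ij}+(T_{ij}-C_{ij})\log(1-\theta_{ij})\;.
\]

We generate $G$ by drawing the $b_u$ independently from a distribution $\pi$, and then drawing edges with $\Theta=(d/N)Q$. Here $B\ge2$, $\pi$, and $Q$ are fixed, all entries of $\pi$ and $Q$ are positive, and the rows of $Q$ are distinct. The expected degree in block $i$ is asymptotically $d(Q\pi)_i$. Either $d$ is a positive constant, or $d\to\infty$ with $d\le\log^2N$.

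All limits are as $N\to\infty$, and \emph{whp} means with probability tending to one. The letter $c$ stands for positive constants that may change between occurrences. Constants may depend on the model.

The \emph{oracle estimate} $\vartheta^\circ=(\pi^\circ,\Theta^\circ)$ consists of the block fractions and the densities $C_{ij}/T_{ij}$ under the true partition. We compare parameters with
\[
\dist\big((\pi',\Theta'),(\pi'',\Theta'')\big)=\min\Big(\sqrt N\,\|\pi'-\pi''\|+\sqrt{Nd}\,\tfrac Nd\,\|\Theta'-\Theta''\|\Big)\;,
\]
where the minimum is over the renamings of the blocks. On this scale, the error of $\vartheta^\circ$ as an estimate of $\vartheta=(\pi,\Theta)$ is asymptotically normal.

To describe how easily blocks are confused, let $\Po_i$ be the law of a vector $x$ of independent Poisson variables with means $d\pi_lQ_{il}$, where $l\in[B]$. Define the score
\[
f_i(x)=\sum_l\big(x_l\log Q_{il}-d\pi_lQ_{il}\big)\;.
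\]
For $i\ne j$, the Chernoff--Hellinger divergence \citep{abbesandon} is
\[
I_{ij}=\max_{0\le t\le1}\sum_l\pi_l\big((1-t)Q_{il}+tQ_{jl}-Q_{il}^{1-t}Q_{jl}^t\big)>0\;.
\]
We put $I_i=\min_{j\ne i}I_{ij}$. By strict concavity, the maximizer $t=t_{ij}\in(0,1)$ is unique. We call the pair $(i,j)$ \emph{nondegenerate} if
\begin{itemize}
\item $Q_{ii}\neq Q_{ij}$ and $\pi_i(1-t)\neq\pi_jt$, and
\item the numbers $\log(Q_{jl}/Q_{il})$, $l\in[B]$, generate a dense subgroup of $\mathbb R$.
\end{itemize}

Let $S=f_j-f_i$, and let $\Po_*$ be the Poisson law with means $d\pi_lQ_{il}^{1-t}Q_{jl}^t$. Direct calculation gives
\begin{equation}\label{eq:tilt}
\Po_i(x)=e^{-I_{ij}d}e^{-tS(x)}\Po_*(x),\qquad \Po_j(x)=e^{-I_{ij}d}e^{(1-t)S(x)}\Po_*(x)\;.
\end{equation}
Under $\Po_*$, the variable $S$ has mean zero by the choice of $t$. It is a sum of $\lfloor d\rfloor$ i.i.d.\ terms and an independent term of bounded variance. By the Berry--Esseen theorem, it gives probability $O(d^{-1/2})$ to every unit interval.

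For a nondegenerate pair the terms are nonlattice. The local limit theorem \citep{stone} then states that, as $d\to\infty$, a fixed interval of length $\ell$ has probability $(c_0+o(1))\ell/\sqrt d$, for a constant $c_0>0$. Summing Eq.~\ref{eq:tilt} over short intervals yields, for fixed $y$,
\begin{equation}\label{eq:tails}
\Po_i(S>y)\sim p\,\frac{e^{-ty}}{t},\qquad \Po_j(S<y)\sim p\,\frac{e^{(1-t)y}}{1-t},\qquad p=\frac{c_0e^{-I_{ij}d}}{\sqrt d}\;.
\end{equation}
These are the asymptotics of \citet{bahadurrao}.

\section{Problem Definition}

We are given $n\ge2$ independent graphs. Graph $G_k$ has $N_k=\lfloor\nu_kN\rfloor$ vertices, $B_k$ blocks, and parameters $\pi^k$ and $\Theta_k=(d/N)Q^k$ as above, where $\nu_k>0$ is fixed. We write $I^k_{ij}$ for $\nu_k$ times the divergence of $(\pi^k,Q^k)$. When we discuss a single graph, we drop $k$ and let $N$ and $d$ stand for $N_k$ and $dN_k/N$.

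As in \citet{kumpulainen}, the matrices $\Theta_k$ \emph{share $s$ blocks} if there are injections $\sigma_k:[s]\to[B_k]$ for which every entry $\theta^k_{\sigma_k(r)\sigma_k(r')}$ is the same in all graphs. We call $(\sigma_k)_k$ a \emph{matching}, and we do not distinguish matchings that differ by reordering $[s]$. Let $s^*$ be the largest number of blocks that the true matrices share.

Sharing $s$ blocks saves $\kappa_s=(n-1)s(s+1)/2$ parameters. We value each parameter at $\lambda=\lambda(N)$. For BIC, $\lambda$ is of order $\log N$.

\begin{problem}[\prbhard]
Let $L_s$ be the maximum of $\sum_k\log P(G_k\mid\Theta'_k,\bb'_k)$ over all partition vectors and all matrices that share $s$ blocks. Define the loss $D_s=2(L_0-L_s)$. Find $s$ that minimizes $D_s-\lambda\kappa_s$, together with a solution that attains $L_s$.
\end{problem}

This is the SSBM problem followed by the choice of $s$. The alternative is to sum over the partitions, which gives the likelihood
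\[
P(G\mid\pi',\Theta')=\sum_{\bb'}P(G\mid\Theta',\bb')\prod_u\pi'_{b'_u}\;.
\]

\begin{problem}[\prbsoft]
Let $\bar L_s$ be the maximum of $\sum_k\log P(G_k\mid\pi'_k,\Theta'_k)$ over all distributions $\pi'_k$ and all matrices that share $s$ blocks. Define $\bar D_s=2(\bar L_0-\bar L_s)$. Find $s$ that minimizes $\bar D_s-\lambda\kappa_s$.
\end{problem}

We begin with \prbhard. Fix a true matching of size $s^*$. For the $r$th shared block, define
\[
I^*_r=\min_k\min_{j\ne\sigma_k(r)}I^k_{\sigma_k(r)j},\qquad \varepsilon_r=e^{-I^*_rd}\;.
\]
We call the model \emph{generic} if two conditions hold.
\begin{enumerate}
\item[(G1)] Two diagonal entries of the matrices $Q^k$ are equal only if they belong to the same shared block.
\item[(G2)] For each $r$, a single pair $(k,j)$ attains $I^*_r$, and $(\sigma_k(r),j)$ is nondegenerate in graph $k$.
\end{enumerate}
Almost every model with a given matching is generic, as we verify in the Appendix.

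\begin{theorem}\label{thm:hard}
Assume that the model is generic, $s^*\ge1$, and $d\to\infty$ with $d\le\log^2N$.
\begin{enumerate}
\item[(a)] Let $\lambda\to\infty$ and $\lambda=o(Nd)$. Suppose that each $N\varepsilon_r^2/\lambda$ tends to $0$ or to $\infty$. Then whp, after renaming blocks, the solution of \prbhard{} misplaces $o(N)$ vertices and shares exactly those blocks $r$ for which $N\varepsilon_r^2/\lambda\to0$.
\item[(b)] Let $\varepsilon=\max_r\varepsilon_r$. If $N\varepsilon^2\to0$, then $D_{s^*}$ converges in law to $\chi^2$ with $\kappa_{s^*}$ degrees of freedom. If $N\varepsilon^2\to\infty$, then $D_{s^*}=O_P(N\varepsilon^2)$, and $D_{s^*}\ge cN\varepsilon^2$ whp.
\end{enumerate}
\end{theorem}

With BIC, block $r$ is therefore found if $2I^*_rd-\log N+\log\log N\to\infty$, and missed if this quantity tends to $-\infty$. Exact recovery of the block has its threshold at $I^*_rd\sim\log N$ \citep{abbesandon}. For a sense of scale, take graphs with two blocks of about equal size, in which edges are about twice as likely within a block as across. The BIC threshold is then an average degree of about $8.7\log N$.

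A larger penalty restores consistency. By Part (a), however, it must grow as a power of $N$ once $d$ is a constant factor below the threshold.

\subsection{Where the Misplaced Vertices Are}

In the rest of this section, $d\to\infty$. A \emph{fit} is a solution $(\hat\bb_k,\tilde\Theta_k)_k$ that attains $L_s$, for a possibly random $s$ with $D_s=o_P(Nd)$. Its parameters are the edge densities under $\hat\bb_k$, pooled over the graphs for shared pairs of blocks. We read $0/0$ as $0$. We condition on true partitions with block sizes $\pi_iN+O(N^{2/3})$, which occur whp.

\begin{lemma}\label{lem:consistent}
After renaming blocks, a fit misplaces $o_P(N)$ vertices of each graph, and $\tilde\theta_{ij}/\theta_{ij}\to1$ in probability.
\end{lemma}

\begin{proof}
For a fixed candidate $(\bb',\Theta')$ in one graph, let $\ell$ be its log-likelihood minus that of the truth, and let
\[
h=\sum_{u<v}\Big(\sqrt{\theta_{b_ub_v}}-\sqrt{\theta'_{b'_ub'_v}}\Big)^2\;.
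\]
Multiplying the Hellinger affinities of the vertex pairs gives $\E e^{\ell/2}\le e^{-h/2}$. The parameters of a fit are fractions with denominators $O(N^2)$, so there are $B^NN^{O(1)}$ candidates. By Markov's inequality, whp all of them have $\ell+h\le O(N)$.

In each graph, a fit is within $D_s/2$ of the unconstrained optimum. Hence $\ell\ge-o_P(Nd)$ and $h=o_P(Nd)$. Let $R_{ai}$ be the fraction of vertices with fitted block $a$ and true block $i$, and let $\tilde Q=(N/d)\tilde\Theta$. We obtain
\[
\sum_{a,a',i,j}R_{ai}R_{a'j}\Big(\sqrt{Q_{ij}}-\sqrt{\tilde Q_{aa'}}\Big)^2=o_P(1)\;.
\]
For each $i$, choose $a(i)$ with $R_{a(i)i}\ge\pi_i/(2B)$. Then $\tilde Q_{a(i)a(j)}\to Q_{ij}$. The rows of $Q$ are distinct, so $a(\cdot)$ is a bijection, and we rename it to the identity. For $a\ne i$, choose $j$ with $Q_{aj}\ne Q_{ij}$. The term with $a'=j$ shows that $R_{ai}\to0$.
\end{proof}

Next we show that almost every vertex is placed according to its own edges. Let $x_u$ be the vector that counts the neighbors of $u$ in each true block. At the mean of $\Po_i$, the score $f_i$ exceeds all other scores by $cd$. We can thus fix $\eta_0>0$ so that this remains true, with a smaller $c$, within distance $\eta_0d$ of the mean.

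We call $u$ \emph{fragile} if $x_u$ is farther than $\eta_0d$ from the mean of $\Po_{b_u}$. By the Chernoff bound, this has probability at most $e^{-cd}$, even if we prescribe a bounded number of edges. For a vertex set $U$, let $\vol(U)=\sum_{u\in U}(d+\deg u)$.

\begin{lemma}\label{lem:local}
Consider one graph of a fit, and let $L>0$. There is a constant $K$ such that whp there is a set $X$ with $\vol(X)\le Ne^{-Ld}$, outside of which every vertex satisfies $\deg u\le d^2$ and
\[
f_{\hat b_u}(x_u)\ge\max_lf_l(x_u)-K\;.
\]
A vertex outside $X$ with no fragile neighbor has no misplaced neighbor. For these vertices, $K$ can be replaced by $o_P(1)$, uniformly in $u$.
\end{lemma}

\begin{proof}
Let $\gamma\ge N^{-1/3}$ bound the relative errors of the $\tilde\theta_{ij}$ and of the fitted block sizes. By Lemma~\ref{lem:consistent}, we can take $\gamma=o_P(1)$. Let $m_u$ be the number of misplaced neighbors of $u$. Moving $u$ to another block cannot increase the likelihood. Writing out the change gives
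\begin{equation}\label{eq:move}
f_{\hat b_u}(x_u)\ge\max_lf_l(x_u)-O\big(m_u+\gamma(d+\deg u)\big)\;.
\end{equation}
Let $U$ be the set of misplaced vertices that are not fragile. By Eq.~\ref{eq:move}, there is a constant $c_1>0$ such that $m_u\ge c_1d$ for all $u\in U$.

Let $X_0$ contain the vertices with degree above $d^2$ or with at least $q$ fragile neighbors. Given the edges among $u$ and $q$ of its neighbors, those neighbors are fragile independently. Hence $u$ has $q$ fragile neighbors with probability at most $(O(d)e^{-cd})^q$. For a large constant $q$, Markov's inequality gives $|X_0|\le Ne^{-8Ld}$ whp.

For fixed $\eta>0$, the probability that some set of $m$ vertices spans at least $\eta dm$ edges is at most
\[
(eN/m)^m\,\big(O(m/(\eta N))\big)^{\eta dm}\;.
\]
For a small constant $\zeta>0$, the sum over $1\le m\le\zeta N$ tends to zero. We apply this to $U$, which has size $o_P(N)$, with $\eta=c_1/8$. Every vertex of $U\setminus X_0$ has at least $c_1d-q\ge c_1d/2$ neighbors in $U$. Therefore $|U\setminus X_0|\le|U|/2$, and so $|U|\le2|X_0|$.

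Let $X$ consist of $X_0$, $U$, and the neighbors of $U$. Whp $\sum_u(d+\deg u)^2\le Nd^3$. By Cauchy--Schwarz, every set $U'$ then has $\vol(U')\le(Nd^3|U'|)^{1/2}$. Applying this to $U$ gives $|X|\le Ne^{-3Ld}$, and applying it to $X$ gives $\vol(X)\le Ne^{-Ld}$.

The fragile vertices have volume at most $Ne^{-cd}$ whp, and hence so do the misplaced ones. Thus the fitted sizes and densities have relative error $O(e^{-cd}+N^{-1/3})$ in every graph. Pooling preserves this bound, since by Lemma~\ref{lem:consistent} pooled entries have equal true values. We can therefore take $\gamma=o(d^{-2})$ in Eq.~\ref{eq:move}. Finally, all misplaced neighbors of a vertex $u\notin X$ are fragile, so $m_u<q$. Both claims follow.
\end{proof}

\subsection{The Cost of Sharing}

Let $\hat C_{ij}$ and $\hat T_{ij}$ be the counts under a fit. We measure the error of the unpooled density by
\[
w_{ij}=\sqrt{Nd}\,\Big(\frac{\hat C_{ij}}{\theta_{ij}\hat T_{ij}}-1\Big)\;.
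\]
Let $w^\circ_{ij}=O_P(1)$ be the same quantity for the true partition.

\begin{lemma}\label{lem:bias}
In each graph of a fit, $w_{ij}-w^\circ_{ij}=O_P\big(\sqrt Ne^{-\min(I_i,I_j)d}\big)$ for all $i,j$. Suppose that a single $j$ attains $I_i$, that $(i,j)$ is nondegenerate, and that $\sqrt Ne^{-I_id}\to\infty$. Then $|w_{ii}|\ge c\sqrt Ne^{-I_id}$ whp.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} with $L>\max_{i\ne j}I_{ij}$, where we may assume $K\ge1$. Define
\[
Y_{ij}=\{u:\ b_u=i,\ \deg u\le d^2,\ f_j(x_u)\ge f_i(x_u)-K\}\;.
\]
Since $d\le\log^2N$, we have $\Pr(x_u=x)\sim\Po_{b_u}(x)$ uniformly over $\|x\|_1\le d^2$. Under $\Po_*$, unit intervals for $S$ have probability $O(d^{-1/2})$, and $\|x\|_1$ has an exponential tail beyond $O(d)$. Eq.~\ref{eq:tilt} thus gives
\begin{equation}\label{eq:volY}
\E\vol(Y_{ij})=O\big(N\sqrt d\,e^{-I_{ij}d}\big)\;.
\end{equation}

Let $V_i^+$ be the vertices wrongly put into block $i$, and $V_i^-$ those wrongly taken out of it. Both sets lie in $X\cup\bigcup_{l\ne i}(Y_{il}\cup Y_{li})$, so they have volume $O_P(N\sqrt de^{-I_id})$. The quantity $\Delta_{ij}=\hat C_{ij}-\theta_{ij}\hat T_{ij}$ differs from its value $\Delta^\circ_{ij}$ under the true partition by at most a constant times the volume of $V_i^\pm$ and $V_j^\pm$. Also, $\theta_{ij}\hat T_{ij}$ is of order $Nd$, and $\hat T_{ij}/T_{ij}=1+O_P(e^{-\min(I_i,I_j)d})$. This proves the first claim.

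For the second claim, write $I=I_i=I_{ij}$, and let $S$, $t$, and $p$ be as in Eq.~\ref{eq:tails}. Put $\mu=\pi_iQ_{ii}$ and $\mu_*=\pi_iQ_{ii}^{1-t}Q_{ij}^t$, and fix a small $\eta>0$. We discard $X$ and the following vertices.
\begin{enumerate}
\item Those in $Y_{il}\cup Y_{li}$ with $l\ne i,j$. Here Eq.~\ref{eq:volY} applies with $I_{il}>I$.
\item Those in $Y_{ji}$ with $f_l(x_u)\ge f_i(x_u)-K$ for some $l\ne i,j$. On $Y_{ji}$ we have $\Po_j(x_u)\le e^K\Po_i(x_u)$, so the bound for $Y_{il}$ applies again.
\item Those in $Y_{ij}\cup Y_{ji}$ with a fragile neighbor. Given the edges at $u$, this has probability at most $d^2e^{-cd}$.
\item Those in $Y_{ij}\cup Y_{ji}$ with $|x_{u,i}-\mu_*d|>\eta d$. This deviation has probability at most $e^{-cd}$ under $\Po_*$, and we use Eq.~\ref{eq:tilt}.
\end{enumerate}
By Markov's inequality, the discarded vertices have volume at most $Ne^{-(I+c)d}=o(Np)$ whp.

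Lemma~\ref{lem:local} determines what happens to the remaining vertices. A vertex of block $i$ leaves it if $S(x_u)>\eta$, and stays if $S(x_u)<-\eta$. A vertex of block $j$ joins block $i$ if $S(x_u)<-\eta$, and does not if $S(x_u)>\eta$. No other vertex joins.

For fixed $y$, consider the number of vertices in block $i$ with $\deg u\le d^2$ and $S(x_u)>y$. By Eq.~\ref{eq:tails}, its mean is asymptotic to $Np\,\pi_ie^{-ty}/t$, which tends to infinity. The indicators of two vertices $u,v$ are independent given $A_{uv}$, and have conditional probabilities $O(e^{-Id})$. Their covariance is thus $O(e^{-2Id}d/N)$, and the count has variance $O(Np)$. The same argument applies to the vertices of block $j$ with $S(x_u)<y$. By Chebyshev's inequality, and since $\eta$ is arbitrary,
\[
|V_i^-|=Np\Big(\frac{\pi_i}{t}+o_P(1)\Big),\qquad |V_i^+|=Np\Big(\frac{\pi_j}{1-t}+o_P(1)\Big)\;.
\]

An edge inside $V_i^+\cup V_i^-$ joins two vertices that each have a misplaced neighbor. Both were discarded, so there are $o(Np)$ such edges. Counting the edges and pairs in the fitted block now gives
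\begin{align*}
\Delta_{ii}-\Delta_{ii}^\circ&=\sum_{u\in V_i^+}(x_{u,i}-\mu d)-\sum_{u\in V_i^-}(x_{u,i}-\mu d)+o_P(Npd)\\
&=Npd\,\Big[(\mu_*-\mu)\Big(\frac{\pi_j}{1-t}-\frac{\pi_i}{t}\Big)+o_P(1)\Big]\;.
\end{align*}
The constant in the brackets is nonzero by nondegeneracy. Dividing by $\sqrt{Nd}$ gives a term of order $\sqrt Ne^{-Id}$, which dominates $w_{ii}^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\mathcal S$ be a set of true shared blocks, numbered identically in all graphs. If we hold the partitions fixed, the loss from sharing $\mathcal S$ is
\[
J_{\mathcal S}=2\sum_{i\le j\in\mathcal S}\min_y\sum_k\hat T^k_{ij}\KL\big(\hat C^k_{ij}/\hat T^k_{ij}\,\|\,y\big)\;,
\]
where $\KL$ is the Kullback--Leibler divergence between Bernoulli laws. When the sizes and densities have relative error $o_P(1)$, Taylor expansion gives
\begin{equation}\label{eq:quad}
J_{\mathcal S}=(1+o_P(1))\sum_{i\le j\in\mathcal S}\min_y\sum_k\alpha^k_{ij}(w^k_{ij}-y)^2\;.
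\end{equation}
Here we scale all $w^k_{ij}$ by the common $\sqrt{Nd}$, and $\alpha^k_{ij}=\lim T^k_{ij}\theta^k_{ij}/(Nd)>0$. For the true partitions, the $w^k_{ij}$ are asymptotically independent and normal with mean zero and variances $1/\alpha^k_{ij}$. In that case $J_{\mathcal S}$ converges to $\chi^2$ with $\kappa_{|\mathcal S|}$ degrees of freedom.

The solution that attains $L_0$ is a fit, and $D_{|\mathcal S|}$ is at most $J_{\mathcal S}$ for its partitions. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:upper}
D_{|\mathcal S|}=O_P\Big(1+\sum_{r\in\mathcal S}N\varepsilon_r^2\Big)\;.
\end{equation}

Conversely, consider a fit with $s$ shared blocks. By Lemma~\ref{lem:consistent} and (G1), whp they form a set $\mathcal S$ of true shared blocks. Moreover, $D_s$ is at least $J_{\mathcal S}$ for the partitions of this fit. Suppose that $r\in\mathcal S$ and $N\varepsilon_r^2\to\infty$. By (G2) and Lemma~\ref{lem:bias}, one graph has $|w^k_{rr}|\ge c\sqrt N\varepsilon_r$, whereas all others have $w^k_{rr}=o_P(\sqrt N\varepsilon_r)$. Eq.~\ref{eq:quad} gives
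\begin{equation}\label{eq:lower}
D_s\ge cN\varepsilon_r^2\;.
\end{equation}

For Part (a), let $\mathcal S_+$ contain the blocks with $N\varepsilon_r^2/\lambda\to0$. By Eq.~\ref{eq:upper}, $D_{|\mathcal S_+|}=o_P(\lambda)$, so whp the selected $s$ is at least $|\mathcal S_+|$. The selected solution scores at least as well as $s=0$. Its loss is thus $O(\lambda)$, which makes it a fit. By Eq.~\ref{eq:lower}, whp it shares no block outside $\mathcal S_+$. Hence it shares exactly $\mathcal S_+$.

For Part (b), Eq.~\ref{eq:upper} shows that the solution attaining $L_{s^*}$ is a fit. It must therefore share all true shared blocks. If $N\varepsilon^2\to\infty$, Eqs.~\ref{eq:upper}--\ref{eq:lower} give the claim. If $N\varepsilon^2\to0$, then $w^k_{ij}$ is within $o_P(1)$ of its value for the true partitions, for all shared $i,j$ and in both fits. The upper and lower bounds on $D_{s^*}$ then have the same $\chi^2$ limit.
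\end{proof}

\section{Algorithms}

We now remove the threshold. We first correct the counts of each graph and select the shared blocks from the corrected counts. We then use the same estimator to analyze \prbsoft. In this section we assume one of two regimes:
\begin{enumerate}
\item[(R1)] $d\to\infty$ with $d\le\log^2N$;
\item[(R2)] $d>0$ is constant, and within each graph the expected degrees $d(Q\pi)_i$ are distinct.
\end{enumerate}
We do not assume that the model is generic. The algorithm is told $B$, $d$, and the regime. Since $Q$ is unknown, $d$ only indicates the order of the degrees.

\subsection{Correcting the Counts}

We cannot avoid misplacing vertices, but we can measure how often we do so. For this we set aside three groups $W_1,W_2,W_3$ of vertices, with union $W$. Each remaining vertex $u$ receives three \emph{votes} $y_1(u),y_2(u),y_3(u)\in[B]$. The vote $y_a(u)$ depends only on the induced graph $G[W]$ and on the edges between $u$ and $W_a$. The pseudocode is in Algorithm~\ref{alg:votes}. If a step is undefined, its result is arbitrary.

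\begin{algorithm}
\caption{Corrected estimates for one graph.}\label{alg:votes}
\begin{algorithmic}[1]
\Require graph $G$, number of blocks $B$, degree scale $d$.
\State $W_1,W_2,W_3\gets$ the first three groups of $m=\lfloor N/(4\max(1,\sqrt d))\rfloor$ vertices; $R\gets$ the rest
\State Compute the votes $y_1(u),y_2(u),y_3(u)$ for all $u\in R$
\State $(M_1)_{ij}\gets|R|^{-1}\sum_{u\in R}\mathbf 1[y_1(u)=i,\ y_2(u)=j]$
\State $(M_2)_{ij}\gets|R|^{-1}\sum_{u\in R}\mathbf 1[y_1(u)=i,\ y_2(u)=j]\,y_3(u)$
\State $\hat\Gamma\gets$ the matrix whose rows are the right eigenvectors of $M_2M_1^{-1}$, each scaled to sum to $1$\label{line:eig}
\State $\hat\pi\gets\hat\Gamma^{-\top}M_1\mathbf 1$;\quad $\hat H\gets|R|\diag(\hat\pi)\hat\Gamma$\label{line:H}
\State $E_{ij}\gets$ the number of ordered adjacent pairs $(u,v)$ in $R$ with $y_1(u)=i$ and $y_1(v)=j$
\State \Return $\hat\vartheta=(\hat\pi,\hat\Theta)$, where $\hat\Theta=\hat H^{-\top}E\hat H^{-1}$
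\end{algorithmic}
\end{algorithm}

To select shared blocks, we form the counts $\hat T_{ij}=N^2\hat\pi_i\hat\pi_j$, halved if $i=j$, and $\hat C_{ij}=\hat T_{ij}\hat\theta_{ij}$. We then find the smallest loss $\hat D_s$ from sharing $s$ blocks for these counts, and minimize $\hat D_s-\lambda\kappa_s$. This step only requires the enumeration of a constant number of matchings. The integer linear program of \citet{kumpulainen} can also be used unchanged.

\begin{theorem}\label{thm:alg}
Assume (R1) or (R2). Algorithm~\ref{alg:votes} runs in polynomial time, and the following hold.
\begin{enumerate}
\item[(a)] $\dist(\hat\vartheta,\vartheta)=O_P(1)$ in each graph. If $\lambda\to\infty$ and $\lambda=o(Nd)$, then whp the corrected counts select $s^*$ and a true matching.
\item[(b)] Under (R1), $\dist(\hat\vartheta,\vartheta^\circ)=o_P(1)$. If in addition $s^*\ge1$ and the matching of size $s^*$ is unique, then $\hat D_{s^*}$ converges in law to $\chi^2$ with $\kappa_{s^*}$ degrees of freedom.
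\item[(c)] If $d$ is constant, no estimator is within distance $o_P(1)$ of $\vartheta^\circ$.
\end{enumerate}
\end{theorem}

We first explain the algorithm and specify the votes. Condition on $\bb$ and $G[W]$. All votes are then independent, and the law of $y_a(u)$ depends only on $a$ and $b_u$. Let this law be row $b_u$ of a matrix $\Gamma_a$. Let $\bar\pi$ hold the block fractions in $R$, and put $g=(1,\dots,B)^\top$. The conditional means of $M_1$ and $M_2$ are
\[
\bar M_1=\Gamma_1^\top\diag(\bar\pi)\Gamma_2,\qquad \bar M_2=\Gamma_1^\top\diag(\Gamma_3g)\diag(\bar\pi)\Gamma_2\;.
\]
If $\bar M_1$ is invertible, then
\begin{equation}\label{eq:eig}
\bar M_2\bar M_1^{-1}=\Gamma_1^\top\diag(\Gamma_3g)\,\Gamma_1^{-\top}\;.
\end{equation}
If this matrix also has simple eigenvalues, Lines~\ref{line:eig}--\ref{line:H} applied to the means return exactly $\Gamma_1$ and $\bar\pi$, up to the order of the blocks. This holds for every $B$-block model and every voting rule. We choose rules for which both conditions hold in the limit under the true model.

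\textbf{Votes under (R2).}\; Let $y_a(u)$ be one plus the number of neighbors of $u$ in $W_a$, capped at $B$. In the limit, row $i$ of $\Gamma_a$ comes from a Poisson law with mean $\beta_i$ proportional to $(Q\pi)_i$. The $\beta_i$ are distinct, so the entries of $\Gamma_3g$ are distinct. A null vector of $\Gamma_a$ would give a nonzero function $a_0e^\beta+q(\beta)$ with $B$ real zeros, where $q$ is a polynomial of degree at most $B-2$. Rolle's theorem rules this out.

\textbf{Votes under (R1).}\; We first cluster $G[W]$, whose degrees are of order $d'=\sqrt d$. Delete the edges at its $\lfloor m/d\rfloor$ vertices of highest degree. Whp the remaining degrees are $O(d')$. \citet{llv} show that if deleting the edges at $o(m/d')$ vertices leaves all degrees $O(d')$, then whp the adjacency matrix is within $O(\sqrt{d'})$ of its original mean in operator norm.

Its best rank-$B$ approximation is thus within squared Frobenius distance $O(d')$ of $(\theta_{b_ub_v})_{u,v\in W}$. In the latter matrix, rows from different blocks have squared distance $\Omega(d'^2/m)$. A deterministic constant-factor approximation of $k$-means with $B$ centers therefore misplaces $O(m/d')$ rows, as in \citet{leirinaldo}. By Cauchy--Schwarz these vertices meet $o_P(md')$ edges, so the densities between the clusters are $(1+o_P(1))\theta_{ij}$.

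Now compute the densities between $u$ and the clusters within $W_a$, and let $y_a(u)$ be the cluster whose row of densities is closest. By the Chernoff bound, a vote is wrong with probability at most $e^{-c\sqrt d}$. Hence all three $\Gamma_a$ are close to one permutation matrix.

\textbf{A check.}\; In both regimes, $(M_1,M_2)$ approaches one of finitely many limit points. Choose $\eta>0$ so that, within distance $2\eta$ of each point, Lines~\ref{line:eig}--\ref{line:H} define a Lipschitz map with simple eigenvalues, and $\diag(\hat\pi)\hat\Gamma$ has a bounded inverse. Let $\tau=d^{-2}$ under (R1) and $\tau=1$ under (R2). We say that $G$ \emph{passes} if
\begin{itemize}
\item $(M_1,M_2)$ is within $\eta$ of a limit point,
\item at most $\tau|R|$ vertices have votes that are not unanimous, and
\item $G$ has at most $Nd\max_{ij}Q_{ij}$ edges.
\end{itemize}
Under the true model, $G$ passes whp. The check is only used in the analysis. Its purpose is to certify the estimate whatever model generated $G$.

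\begin{lemma}\label{lem:sound}
There is a constant $K$ with the following property for large $N$. Let $G$ be drawn from any $B$-block parameter $\vartheta'=(\pi',\Theta')$, with no restriction on its probabilities. Then, for $1\le x\le N^{0.1}$,
\[
\Pr\big(G\text{ passes and }\dist(\hat\vartheta,\vartheta')>Kx\big)\le Ke^{-x}\;.
\]
\end{lemma}

\begin{proof}
Each step below fails with probability $O(e^{-x})$. Hoeffding's inequality gives $\bar\pi-\pi'=O(x/\sqrt N)$. Now condition on $\bb$ and $G[W]$.

Let $\tau_u$ be the probability that the votes of $u$ are not unanimous. If $\sum_u\tau_u>2\tau|R|$, then $G$ passes with probability at most $e^{-c\tau N}$, so assume otherwise. Since the votes are independent, each vote of $u$ takes its most likely value with probability at least $1-\tau_u$. A bounded function of the votes of $u$ thus has variance $O(\tau_u)$.

Let $H_{ij}$ count the vertices $u\in R$ with $b_u=i$ and $y_1(u)=j$. Its mean is $|R|\bar\pi_i(\Gamma_1)_{ij}$. By Bernstein's inequality, $M_1$, $M_2$, and $H/|R|$ are within $O(x\sqrt{\tau/N})$ of their means. If $G$ passes, then $(\bar M_1,\bar M_2)$ is within $2\eta$ of the same limit point as $(M_1,M_2)$. Eq.~\ref{eq:eig} and the Lipschitz property give, after renaming blocks,
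\begin{equation}\label{eq:Herr}
\hat\pi-\bar\pi=O\big(x\sqrt{\tau/N}\big),\qquad \hat H-H=O\big(x\sqrt{\tau N}\big),\qquad \hat H^{-1}=O(1/N)\;.
\end{equation}
In particular, every block has $\Omega(N)$ vertices in $R$.

Next condition on the votes too. This does not affect the edges inside $R$. If some entry of $\Theta'$ exceeds a large multiple of $d/N$, then $G$ has few enough edges to pass with probability at most $e^{-cNd}$. Otherwise, Bernstein's inequality gives $E=H^\top\Theta'H+O(x\sqrt{Nd})$. With Eq.~\ref{eq:Herr}, we obtain
\[
\sqrt{Nd}\,\tfrac Nd\,\|\hat\Theta-\Theta'\|=O\big(x+x\sqrt{\tau d}\big)=O(x)\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For Part (a), apply Lemma~\ref{lem:sound} to the true model. This gives $\dist(\hat\vartheta,\vartheta)=O_P(1)$. By Eq.~\ref{eq:quad}, a true matching then has loss $O_P(1)$. A false matching pools entries whose true values differ by a constant factor, so its loss is $\Omega(Nd)$ whp. The claim follows.

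For Part (b), rename the votes to agree with the blocks. Since $|W|=o(N)$ and $\tau\to0$, Eq.~\ref{eq:Herr} gives $\hat\pi-\pi^\circ=o_P(N^{-1/2})$. Since $\tau d\to0$, it also gives
\[
\hat\Theta-\Theta=\hat H^{-\top}(E-H^\top\Theta H)\hat H^{-1}+o_P\big(\sqrt{Nd}/N^2\big)\;,
\]
where $\hat H=N\diag(\pi)+o_P(N)$.

Up to $O(d)$, entry $(i,j)$ of $E-H^\top\Theta H$ is the sum of $A_{uv}-\theta_{b_ub_v}$ over the ordered pairs of distinct vertices in $R$ with first votes $(i,j)$. Replacing the votes by the true blocks changes this by a sum that, given the votes, is centered and has variance $o_P(Nd)$. Adding the pairs that meet $W$ changes it by a centered sum with variance $o(Nd)$. The resulting sum is $(1+o_P(1))N^2\pi_i\pi_j(\theta^\circ_{ij}-\theta_{ij})$. Hence $\dist(\hat\vartheta,\vartheta^\circ)=o_P(1)$, and Eq.~\ref{eq:quad} yields the $\chi^2$ limit.

For Part (c), note that whp blocks $1$ and $2$ each contain at least $cN$ isolated vertices. Reveal $G$, the set of the $\ell$ isolated vertices in these two blocks, and the blocks of all other vertices. Let $\rho(a)$ be the conditional probability that exactly $a$ of the $\ell$ vertices are in block $1$. Then $\rho(a)$ is proportional to $\binom\ell ae^{q(a)}$, where $q$ is a quadratic with $q''=O(1/N)$.

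If $a\ge cN$ and $\ell-a\ge cN$, the second differences of $\log\rho$ near $a$ are $O(1/N)$. Thus $\rho(a+j)+\rho(a-j)\ge c\rho(a)$ for $1\le j\le\sqrt N$. Summing over $j$ gives $\rho(a)=O(N^{-1/2})$. Consequently, each coordinate of any estimate is within $o(N^{-1/2})$ of $\pi_1^\circ$ only with probability $o(1)$.
\end{proof}

\subsection{Summing over the Assignments}

Lemma~\ref{lem:sound} says that a graph which looks typical for the true model is very unlikely under every distant model. This lets us control the summed likelihood without analyzing the posterior distribution of the partition. We say that a model has \emph{no symmetry} if only the identity permutation of its blocks preserves both $\pi$ and $Q$.

\begin{theorem}\label{thm:soft}\leavevmode
\begin{enumerate}
\item[(a)] Assume (R1) or (R2), and let $\lambda\to\infty$ with $\lambda=N^{o(1)}$. Then \prbsoft{} selects $s^*$ whp.
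\item[(b)] Assume (R1), and that the model of each graph has no symmetry. Then, in each graph, every maximizer of $P(G\mid\pi',\Theta')$ is within distance $o_P(1)$ of $\vartheta^\circ$. If in addition $s^*\ge1$ and the matching of size $s^*$ is unique, then $\bar D_{s^*}$ converges in law to $\chi^2$ with $\kappa_{s^*}$ degrees of freedom.
\end{enumerate}
\end{theorem}

By (G1), a generic model has no symmetry and a unique matching. The theorem thus covers every model to which Theorem~\ref{thm:hard} applies. Part (b) implies that the maximum likelihood estimator has the same normal limit as the oracle. By Theorem~\ref{thm:alg}(c), its agreement with the oracle requires $d\to\infty$.

\begin{proof}
Consider one graph, and let $\Lambda(\vartheta')=P(G\mid\vartheta')/P(G\mid\vartheta)$ and $\delta(\vartheta')=\dist(\vartheta',\vartheta)$. Let $\mathcal E$ be the event that $G$ passes and $\delta(\hat\vartheta)\le K_0$. By taking the constant $K_0$ large, we can make its limiting probability as close to one as we like. Lemma~\ref{lem:sound} and the triangle inequality give
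\begin{equation}\label{eq:test}
\E\big[\mathbf 1_{\mathcal E}\Lambda(\vartheta')\big]={\Pr}_{\vartheta'}(\mathcal E)=O\big(e^{-c\min(\delta(\vartheta'),\,N^{0.1})}\big)\;.
\end{equation}
We make this bound uniform in two steps.

First let $\delta(\vartheta')>N^{0.1}$. In each of the distributions $\pi'$ and $(\theta'_{ij},1-\theta'_{ij})$, multiply the probabilities by $1-N^{-2}$, round them up to multiples of $N^{-3}$, and add the leftover mass to one entry. The rounded parameter lies in a fixed set of size $N^{O(1)}$. Rounding changes $\delta$ by $o(1)$, and it lowers the probability of any graph by at most a constant factor. Summing Eq.~\ref{eq:test} over the rounded parameters shows that whp
\begin{equation}\label{eq:far}
\sup_{\delta>N^{0.1}}\Lambda\le e^{-cN^{0.1}}\;.
\end{equation}

Next let $\delta(\vartheta')\le N^{0.1}$, with the blocks named so as to attain the distance. We use the coordinates
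\[
\sqrt N\log\frac{\pi'_i}{\pi'_B}\quad(i<B),\qquad \sqrt{Nd}\log\frac{\theta'_{ij}}{1-\theta'_{ij}}\quad(i\le j)\;,
\]
and let $\xi$ be their difference from the true values. Then $\|\xi\|$ is of the same order as $\delta$.

Let $Z(\xi)$ be the likelihood ratio of the pair $(\bb,G)$, so that $\Lambda(\xi)=\E[Z(\xi)\mid G]$. On this region the Hessian of $\log Z$ is bounded, uniformly over all $(\bb,G)$. Indeed, its entries are multinomial covariances and terms $T_{ij}\theta'_{ij}(1-\theta'_{ij})/(Nd)$, up to sign. On a unit cube, adding a bounded quadratic thus makes $\log Z$ convex. Hence $Z$ is at most a constant times the sum of its values at the corners. Taking conditional expectations, the same holds for $\Lambda$. Summing Eq.~\ref{eq:test} over the integer points $\xi$ gives
\begin{equation}\label{eq:near}
\E\Big[\mathbf 1_{\mathcal E}\sup_{L\le\delta\le N^{0.1}}\Lambda\Big]=O(e^{-cL})\qquad\text{for all }L\ge0\;.
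\end{equation}

By Eqs.~\ref{eq:far}--\ref{eq:near}, $\sup\Lambda=O_P(1)$ in each graph. The true parameters share $s^*$ blocks, so $\bar D_{s^*}=O_P(1)$. If $s>s^*$, any parameters that share $s$ blocks have $\delta=\Omega(\sqrt{Nd})$ in some graph. Hence $\bar D_s\ge cN^{0.1}$ whp. This proves Part (a).

For Part (b), let $\xi^\circ$ be the coordinates of the oracle. The multinomial and binomial likelihoods have the expansion
\begin{equation}\label{eq:lan}
\log Z(\xi)=\xi^\top\Sigma\,\xi^\circ-\tfrac12\xi^\top\Sigma\,\xi+o_P(1)\;,
\end{equation}
uniformly on bounded sets. Here $\Sigma$ is a fixed positive definite matrix, and $\xi^\circ$ converges in law to $\mathcal N(0,\Sigma^{-1})$. For fixed $\xi$, both $Z(\xi)$ and its limit in law have mean one, so $Z(\xi)$ is uniformly integrable. By the corner bound, so is its supremum over a bounded set.

Order the blocks of $\hat\vartheta$ so that it is closest to $\vartheta$, and let $\hat\xi$ be its coordinates. This is a function of $G$. Since there is no symmetry, the order is the true one whp, and Theorem~\ref{thm:alg}(b) gives $\hat\xi=\xi^\circ+o_P(1)$. For a constant $K_1$, define
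\[
\hat Z(\xi)=\min\Big(K_1,\ \exp\big(\xi^\top\Sigma\,\hat\xi-\tfrac12\xi^\top\Sigma\,\xi\big)\Big)\;.
\]
With suprema taken over a fixed bounded set, Jensen's inequality gives
\[
\E\sup|\Lambda-\hat Z|\le\E\sup|Z-\hat Z|\le\E(\sup Z-K_1)_++o(1)\;.
\]
Letting $K_1\to\infty$ shows that $\sup|\Lambda-Z|\to0$ in probability. Thus $\log\Lambda$ also satisfies Eq.~\ref{eq:lan}.

By Eqs.~\ref{eq:far}--\ref{eq:near}, all maximizers have $\xi=O_P(1)$, with or without the constraint of $s^*$ shared blocks. The unconstrained maximizer is therefore $\xi^\circ+o_P(1)$. If the matching is unique, the constraint restricts bounded $(\xi_1,\dots,\xi_n)$ to a linear subspace of codimension $\kappa_{s^*}$. Up to $o_P(1)$, the loss $\bar D_{s^*}$ is the squared distance from $(\xi_1^\circ,\dots,\xi_n^\circ)$ to this subspace, in the norm given by the matrices $\Sigma$. This converges to $\chi^2$ with $\kappa_{s^*}$ degrees of freedom.
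\end{proof}

\section{Related Work}

\textbf{Sharing.}\;
\citet{kumpulainen} introduce the SSBM, prove that fitting it is hard in the worst case, and evaluate BIC experimentally. \citet{chabert} fit common block structure to collections of networks by variational inference. \citet{nguen} test whether two unaligned samples of networks come from the same block model. We are not aware of earlier thresholds for selecting a subset of shared blocks. Choosing the number of blocks in a single graph is a different problem, studied for example by \citet{wangbickel}.

\textbf{Recovering Blocks.}\;
\citet{bickelchen} show that hard assignments recover the partition when $d/\log N\to\infty$. \citet{abbesandon} determine the exact recovery threshold, and \citet{yunproutiere} and \citet{zhouli} give optimal misclassification rates. Arguments based on the sparsity of small subgraphs, as in Lemma~\ref{lem:local}, are standard in this literature. These results bound the number of errors. Our lower bound needs the signed effect of the errors on a density, for the global optimum under a sharing constraint.

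\textbf{Estimating Parameters.}\;
The closest work is that of \citet{bccz}. They prove asymptotic normality of the maximum likelihood and variational estimators when $d/\log N\to\infty$, by showing that the true partition dominates the likelihood. \citet{celisse} treat dense graphs. That route is closed below the exact recovery threshold. At bounded degree, \citet{bcl} give moment estimators that converge at rate $\sqrt N$ when the degrees are suitably heterogeneous, so we do not claim the rate under (R2) as new. \citet{abbelisly} obtain consistency for equal expected degrees under spectral conditions. Neither result matches the oracle.

\textbf{Latent Classes.}\;
It has long been known that hard assignments bias the estimates of a mixture model \citep{bryant}. Recovering latent classes from three independent views through an eigenvalue problem goes back to \citet{anderson}, and \citet{anandkumar} obtain such views in graphs by splitting the vertices. Correcting counts with the inverse of a confusion matrix appears in \citet{bolck}. Algorithm~\ref{alg:votes} combines these ideas. Our additional observation is that nearly unanimous votes determine the confusion matrix so precisely that the correction costs no efficiency. The proof of Theorem~\ref{thm:soft} follows the localization scheme of \citet{ibragimov}, and treats the hidden partition as a loss of information in the sense of \citet{lecamyang}.

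\section{Conclusions}

We studied when the shared blocks of sparse graphs can be selected by likelihood. For generic models with growing degrees, hard assignments with BIC have a sharp threshold for each shared block, at half of its exact recovery threshold. Corrected counts and the summed likelihood have no such threshold. The corrected estimates match the oracle as soon as the degree grows, and so does maximum likelihood in models without symmetry.

Our results are asymptotic, and we have not evaluated Algorithm~\ref{alg:votes} on data. We also assumed that the numbers of graphs and blocks are fixed and known. Letting them grow is a natural next step, as is the extension to directed and degree-corrected models. At constant degree we showed that $\bar D_{s^*}$ is bounded in probability under (R2), but we did not determine its limit law.

\appendix
\section{Appendix: Almost All Models Are Generic}

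Fix the $\nu_k$, the $B_k$, and a matching. The free parameters are the $\pi^k$ and the entries of the $Q^k$, with shared entries counted once. We show that each requirement fails only on a set of Lebesgue measure zero.

Condition (G1), the inequalities $Q_{ii}\ne Q_{ij}$, and the distinct expected degrees in (R2) fail only on zero sets of nonzero polynomials. The numbers $\log(Q_{ij}/Q_{ii})$ and $\log(Q_{jj}/Q_{ij})$ are rationally independent almost everywhere, which gives the dense subgroup.

Now fix the matrices $Q^k$ with distinct rows. The expression that defines $I_{ij}$ has a negative second derivative in $t$. By the implicit function theorem, $t_{ij}$ and $I_{ij}$ are real-analytic functions of $\pi$ on the open simplex. The value $t_{ij}$ lies between the maximizers of the nonzero terms of the sum, so it is bounded away from $0$ and $1$. Letting $\pi_i\to0$ shows that $\pi_i(1-t_{ij})-\pi_jt_{ij}$ is not identically zero. Its zero set therefore has measure zero.

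It remains to exclude ties in (G2). Consider first two different graphs. As $\pi^k$ concentrates on block $i$, the divergence $I^k_{ij}$ tends to a function of $(Q^k_{ii},Q^k_{ij})$. As it concentrates on block $j$, the divergence tends to a function of $(Q^k_{ij},Q^k_{jj})$. For almost every $Q^k$ these limits differ. Then $I^k_{ij}$ is a nonconstant analytic function of $\pi^k$, while the divergences of the other graph do not depend on $\pi^k$.

Finally, consider $I_{ij}$ and $I_{il}$ in the same graph, with $j\ne l$. The latter does not depend on $Q_{jj}$. For every $t\in(0,1)$, the term $tQ_{jj}-Q_{ij}^{1-t}Q_{jj}^t$ is strictly decreasing for $Q_{jj}<Q_{ij}$ and strictly increasing for $Q_{jj}>Q_{ij}$. The same thus holds for $I_{ij}$. With all other parameters fixed, at most two values of $Q_{jj}$ give a tie.

\end{document}
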